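# The Exact Risk of Gaussian Ridge Regression: From a Finite-Sample Bias–Variance Identity to Double Descent in Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the expected test error of ridge regression with Gaussian features exactly, for every covariance, teacher, penalty and sample size $N\ge2$. The answer is a double integral with an explicit nonnegative integrand. From it we derive the learning curve of a linear Echo State Network (ESN) with one fixed Gaussian reservoir. Two conclusions differ from the current picture: (i) ESNs do have an interpolation threshold, at an explicit sample size, and their risk is of order $N$ throughout the region below it; (ii) the constant in front of $N$ is a theta-function integral, which the random matrix formula underestimates by an arbitrarily large factor.

## 1. Introduction

An Echo State Network (ESN) drives a fixed random recurrent system with a time series and fits a linear readout to its state [1]. Training is therefore ridge regression, on features whose covariance has exponentially decaying eigenvalues.

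Following earlier random matrix work on noisy reservoirs [2], Moakher, Tiomoko, Louart and Liao [3, 4] analyzed linear ESNs in a teacher–student model. They applied the deterministic equivalent of the ridge risk, at a fixed penalty, to an averaged reservoir, and argued that fading memory removes double descent. Double descent concerns vanishing penalties, however. There, the reservoir cannot be averaged, because its exponentially small eigenvalues matter. We will see that the deterministic equivalent is no longer correct either.

The general theory of ridge regression does not supply a replacement. Deterministic equivalents, including their dimension-free versions [5–7], are approximations. Exact risks are known for ordinary least squares, for isotropic interpolation [8], and for a determinantal surrogate of the design [9]. For rapidly decaying spectra, divergence of the interpolation risk was predicted in [10] and established in [11], without a sharp constant.

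The closest exact results concern other quantities. Recher, Kieburg and Guhr [12] used supersymmetry to express the mean eigenvalue density of a real correlated Wishart matrix through double integrals, with the same ingredients as ours. Gao, Smith and Clark [13] found the law of a resolvent quadratic form for complex Gaussian data. On the reservoir side, Ballarin, Grigoryeva and Ortega [14] studied the rapid decay of the Krylov directions numerically and proposed a product law like (8) below.

**Contributions.**

1. We give an exact formula for the bias and variance of ridge and minimum-norm regression with independent Gaussian samples of arbitrary covariance (Theorem 1).
2. We evaluate its limit for locally geometric spectra, where the deterministic equivalent fails at leading order (Theorem 2).
3. We prove that a single Gaussian reservoir has such a spectrum. This locates the interpolation threshold of the ESN for every penalty and gives the sharp risk below it (Theorem 3).

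**Notation.** We write $\mathbf e_j$ for the canonical basis, $\mathbf A_{[k]}$ for the leading $k\times k$ block of a matrix, and $\mathbf a_{[k]}$ for the first $k$ entries of a vector. The coefficient of $\zeta^k$ in a power series $f$ is $[\zeta^k]f$, taken to be zero for $k<0$. Constants $C$ do not depend on the dimensions and may change between lines.

## 2. Problem Setup and Assumptions

We index the input by lag, so that $u_1$ is its most recent value.

**Definition 1 (Gaussian Linear Teacher).** The input is $\mathbf u\sim\mathcal N(0,\boldsymbol\Sigma_u)$ in $\mathbb R^T$, and $y=\boldsymbol\theta^\top\mathbf u+\epsilon$. The noise $\epsilon$ is independent of $\mathbf u$, with mean zero and variance $\sigma^2$.

**Definition 2 (Feature Map).** The features are $\mathbf z=\mathbf S\mathbf u$ for a fixed $\mathbf S\in\mathbb R^{n\times T}$. Regression on raw inputs corresponds to $\mathbf S=\mathbf I$. A linear ESN with recurrent matrix $\mathbf W$ and input weights $\mathbf w_{\rm in}$ corresponds to
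$$\mathbf S=[\mathbf w_{\rm in},\mathbf W\mathbf w_{\rm in},\dots,\mathbf W^{T-1}\mathbf w_{\rm in}].$$

**Training by Ridge Regression.** From $N$ independent samples, collected in $\mathbf Z\in\mathbb R^{n\times N}$ and $\mathbf y\in\mathbb R^N$, we form
$$\hat{\mathbf w}=(\mathbf Z\mathbf Z^\top+\Lambda\mathbf I)^{-1}\mathbf Z\mathbf y,\qquad \Lambda=N\lambda .$$
For $\lambda=0$ we take the minimum-norm least squares solution.

**Definition 3 (Out-of-Sample Risk).** The risk is $\mathcal R=\mathbb E(\hat{\mathbf w}^\top\mathbf z'-y')^2$. The expectation is over the training set and an independent test pair, with $\mathbf S$ held fixed.

The next two assumptions are used only for Theorem 3 and its lemmas. There $n\to\infty$, while $N,T,\lambda,\boldsymbol\theta$ may depend on $n$.

**Assumption 1 (Stationary Input).** The input is a window of a fixed stationary Gaussian sequence whose spectral density is bounded above and away from zero. The variance $\sigma^2$ is fixed, $\|\boldsymbol\theta\|$ is bounded, and $\theta_k\to0$ along every sequence of lags $k=k(n)\to\infty$.

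This covers fixed square-summable teachers and long-memory teachers such as $\theta_k=T^{-1/2}$.

**Assumption 2 (Gaussian Reservoir).** The entries of $\mathbf W$ are independent $\mathcal N(0,\varphi/n)$, with $\varphi\in(0,1)$ fixed. The unit vector $\mathbf w_{\rm in}$ is independent of $\mathbf W$.

The parameter $\varphi$ plays the role of the leak factor in [3].

## 3. Main Theoretical Results

Let $\mu_1\ge\dots\ge\mu_d>0$ be the nonzero eigenvalues of $\boldsymbol\Sigma_z=\mathbb E[\mathbf z\mathbf z^\top]$, with orthonormal eigenvectors $\mathbf v_i$. Put
$$\xi_i=\frac{\mathbf v_i^\top\mathbf z}{\sqrt{\mu_i}},\qquad \beta_i=\mathbb E[y\xi_i],\qquad \beta_0^2=\mathbb Ey^2-\sum_{i=1}^d\beta_i^2,\qquad \mu_0=0 .$$
The spectrum and the penalty enter through
$$\Pi(t)=e^{\Lambda t}\prod_{j=1}^d(1+\mu_jt)=\sum_{k\ge0}c_kt^k .$$
Let $c_k^{(i)}$ and $c_k^{(i,j)}$ be the coefficients obtained by omitting the indicated factors, so that $c_k^{(0)}=c_k$. For $0\le i\le d$, define
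$$\nu_i(s)=\Lambda c^{(i)}_{N-1}+\sum_{j\ge1,\ j\ne i}\frac{\mu_j\,c^{(i,j)}_{N-1}}{1+\mu_js}.$$

**Theorem 1 (Exact Bias–Variance Characterization).** *Let $N\ge2$. Suppose that $\lambda>0$, or that $\lambda=0$ and $d\ge N+2$. Then $\mathcal R=\sum_{i=0}^d\beta_i^2b_i$, where*
$$b_i=\frac{N-1}{8}\int_0^\infty\!\!\int_0^\infty\frac{|s-t|\,(st)^{(N-3)/2}}{\sqrt{\Pi(s)\Pi(t)}}\;\frac{\nu_i(s)}{1+\mu_it}\,ds\,dt. \tag{1}$$
*In particular $0\le b_i\le b_0$, and $\mathcal R=\mathcal B^2+\mathcal V+\sigma^2$ with*
$$\mathcal B^2=(\beta_0^2-\sigma^2)b_0+\sum_{i\ge1}\beta_i^2b_i,\qquad \mathcal V=\sigma^2(b_0-1).$$

*Proof.* **Step 1: one coordinate at a time.** Let $\mathbf X\in\mathbb R^{N\times d}$ hold the training values of $(\xi_1,\dots,\xi_d)$. It is a standard Gaussian matrix, with columns $\mathbf x_j$. Put $\mathbf M=\operatorname{diag}(\mu_1,\dots,\mu_d)$. In the coordinates $\xi_j$, the fitted coefficients are $\mathbf F\mathbf y$, where
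$$\mathbf F=\mathbf M\mathbf X^\top(\Lambda\mathbf I+\mathbf X\mathbf M\mathbf X^\top)^{-1}.$$
The residual $y-\sum_{i\ge1}\beta_i\xi_i$ is centered and independent of $\mathbf z$. With $\boldsymbol\beta=(\beta_1,\dots,\beta_d)$, this gives
$$\mathcal R=\beta_0^2(1+\mathbb E\|\mathbf F\|_F^2)+\mathbb E\|(\mathbf I-\mathbf F\mathbf X)\boldsymbol\beta\|^2 .$$
Averaging over sign changes of the columns of $\mathbf X$ removes the cross terms. Thus $\mathcal R=\sum_i\beta_i^2b_i$ with
$$b_0=1+\mathbb E\|\mathbf F\|_F^2,\qquad b_i=\mathbb E\|\mathbf e_i-\mathbf F\mathbf x_i\|^2\quad(i\ge1). \tag{2}$$

Fix $i$. For the rest of the proof, delete the index $i$ from $\mathbf X$, from $\mathbf M$, and from all sums and products over $j$. The matrix $\mathbf K=\Lambda\mathbf I+\mathbf X\mathbf M\mathbf X^\top$ is almost surely invertible. Let $\mathbf x\sim\mathcal N(0,\mathbf I_N)$ be independent of it, and put $\mathbf a=\mathbf K^{-1}\mathbf x$. Then
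$$b_i=\mathbb E\,\frac{1+\|\mathbf M\mathbf X^\top\mathbf a\|^2}{(1+\mu_i\mathbf a^\top\mathbf K\mathbf a)^2}. \tag{3}$$
This is immediate for $i=0$ and follows from the Sherman–Morrison formula for $i\ge1$. All integrands below are nonnegative, so integrals may be exchanged.

**Step 2: integrating out $N-1$ samples.** Given $\mathbf X$, the vector $\mathbf a$ has density $(2\pi)^{-N/2}\det\mathbf K\,e^{-\|\mathbf K\mathbf a\|^2/2}$. Insert this density into (3). By rotation invariance of $\mathbf X$, we may take $\mathbf a=\rho\,\mathbf e_1$ and integrate against $2\pi^{N/2}\Gamma(N/2)^{-1}\rho^{N-1}d\rho$.

Let $\boldsymbol\xi^\top$ be the first row of $\mathbf X$ and let $\mathbf X'$ contain the other rows. Set
$$\mathbf m=\mathbf M\boldsymbol\xi,\qquad Y=\Lambda+\boldsymbol\xi^\top\mathbf M\boldsymbol\xi,\qquad \tau=\rho^2Y,\qquad \mathbf B=\mathbf M-\mathbf m\mathbf m^\top/Y\succeq0 .$$
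The fraction in (3) becomes $(1+\rho^2\|\mathbf m\|^2)/(1+\mu_i\tau)^2$. Moreover,
$$\|\mathbf K\mathbf a\|^2=\tau Y+\rho^2\|\mathbf X'\mathbf m\|^2,\qquad \det\mathbf K=Y\det(\Lambda\mathbf I+\mathbf X'\mathbf B\mathbf X'^\top).$$

Given $\boldsymbol\xi$, the weight $e^{-\rho^2\|\mathbf X'\mathbf m\|^2/2}$ has mean $(1+\rho^2\|\mathbf m\|^2)^{-(N-1)/2}$. Under the law tilted by this weight, the rows of $\mathbf X'$ are independent centered Gaussians with covariance $\boldsymbol\Gamma=(\mathbf I+\rho^2\mathbf m\mathbf m^\top)^{-1}$. For such rows,
$$\mathbb E\det(\Lambda\mathbf I+\mathbf X'\mathbf B\mathbf X'^\top)=(N-1)!\,[\zeta^{N-1}]\,e^{\Lambda\zeta}\det(\mathbf I+\zeta\mathbf B\boldsymbol\Gamma).$$
To see this, expand in principal minors and apply Cauchy–Binet, using that a standard Gaussian $k\times k$ determinant has second moment $k!$.

Now $\boldsymbol\Gamma^{-1}+\zeta\mathbf B=\mathbf I+\zeta\mathbf M+(\tau-\zeta)\mathbf m\mathbf m^\top/Y$ is a rank-one perturbation of a diagonal matrix. Therefore
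$$Y\det(\mathbf I+\zeta\mathbf B\boldsymbol\Gamma)=\frac{\prod_j(1+\mu_j\zeta)}{1+\rho^2\|\mathbf m\|^2}\Big(\Lambda+\sum_j\mu_j\xi_j^2\,\frac{1+\mu_j\tau}{1+\mu_j\zeta}\Big).$$
The denominator $1+\rho^2\|\mathbf m\|^2$ cancels the numerator in (3). Changing variables from $\rho$ to $\tau$ gives
$$b_i=\frac{(N-1)!}{2^{N/2}\Gamma(N/2)}\int_0^\infty\frac{\tau^{N/2-1}}{(1+\mu_i\tau)^2}\;\mathbb E\left[e^{-\tau Y/2}\,\frac{\Lambda c^{(i)}_{N-1}+\sum_j\mu_j(1+\mu_j\tau)\xi_j^2c^{(i,j)}_{N-1}}{Y^{1/2}\,(Y+\tau\|\mathbf m\|^2)^{(N-1)/2}}\right]d\tau .$$

**Step 3: integrating out the last sample.** Use
$$A^{-p}=\frac1{2^p\Gamma(p)}\int_0^\infty a^{p-1}e^{-aA/2}\,da$$
for $(Y+\tau\|\mathbf m\|^2)^{-(N-1)/2}$ with variable $a$, and for $Y^{-1/2}$ with variable $w$. By the duplication formula, the overall constant becomes $(N-1)/(4\pi)$.

Substitute $a=st/\tau$ and $w=(\tau-s)(t-\tau)/\tau$, where $0<s<\tau<t$. For fixed $\tau$ this is a bijection onto $a,w>0$, and $\tau+a+w=s+t$. Writing $\tau=(1-v)s+vt$, we find
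$$\tau^{N/2-1}a^{(N-3)/2}w^{-1/2}\,d\tau\,da\,dw=(t-s)(st)^{(N-3)/2}\,\frac{dv\,ds\,dt}{\sqrt{v(1-v)}} .$$
The remaining Gaussian integral is
$$\mathbb E\,e^{-[(s+t)Y+st\|\mathbf m\|^2]/2}=e^{-\Lambda(s+t)/2}\prod_j\big[(1+\mu_js)(1+\mu_jt)\big]^{-1/2}.$$
Inserting $\xi_j^2$ divides this expression by $(1+\mu_js)(1+\mu_jt)$. Since
$$\frac{1+\mu_j\tau}{(1+\mu_js)(1+\mu_jt)}=\frac v{1+\mu_js}+\frac{1-v}{1+\mu_jt},$$
the numerator from Step 2 contributes $v\nu_i(s)+(1-v)\nu_i(t)$. Finally, Euler's beta integral gives
$$\int_0^1\sqrt{\frac v{1-v}}\,\frac{dv}{(1+\mu_i\tau)^2}=\frac\pi2\,(1+\mu_is)^{-1/2}(1+\mu_it)^{-3/2}.$$
The term $v\nu_i(s)$ thus yields the part $s<t$ of (1). The other term yields the part $s>t$ after exchanging the variables. The bound $b_i\le b_0$ follows from $\nu_i\le\nu_0$. ∎

We next evaluate (1) when the eigenvalues near index $N$ decay geometrically. For $q\in(0,1)$, put $L=\log(1/q)$ and
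$$g(v)=\Big(\sum_{k\in\mathbb Z}q^{k^2/2}e^{kv}\Big)^{-1/2},\qquad 
\mathcal C(q)=L+\frac1{8\sqrt q}\iint_{|v-w|\le2L}g(v)g(w)\,dv\,dw. \tag{4}$$

**Theorem 2 (Interpolation with a Geometric Spectrum).** *Let $N\to\infty$, $d-N\to\infty$ and $\Lambda/\mu_N\to0$. Suppose that $\mu_{N+j}/\mu_N\to q^j$ for each fixed $j\in\mathbb Z$. Suppose also that $\mu_l/\mu_k\le Cr^{l-k}$ for all $1\le k\le l\le d$ and some fixed $r<1$. Then, for any sequence of indices $i$,*
$$\frac{b_i}N\to\begin{cases}\mathcal C(q)&\text{if } i=0\text{ or }i-N\to\infty,\\ 0&\text{if } i\ge1\text{ and }N-i\to\infty.\end{cases}$$

*Proof.* **Step 1: the limiting integrand.** Multiplying $\Lambda$ and all $\mu_j$ by one constant leaves (2) unchanged, so assume $\mu_N=q^{-1/2}$. The geometric bound gives
$$\frac{\Pi(t)}{\mu_1\cdots\mu_N\,t^N}=e^{\Lambda t}\prod_{j\le N}\Big(1+\frac1{\mu_jt}\Big)\prod_{j>N}(1+\mu_jt)\ \longrightarrow\ \prod_{j\ge1}(1+q^{j-1/2}t)(1+q^{j-1/2}/t),$$
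locally uniformly on $\mathbb C\setminus\{0\}$. By Jacobi's triple product identity, the limit is a positive multiple of $\sum_kq^{k^2/2}t^k$.

By Cauchy's formula, each Laurent coefficient converges, and the part with nonnegative powers converges locally uniformly. Hence $c_{N+k}/c_N\to q^{k^2/2}$. With $t=e^v$, we also have
$$g_N(v):=\Big(\frac{c_Nt^N}{\Pi(t)}\Big)^{1/2}\to g(v),\qquad Q_N(v):=\sum_{k\ge N}\frac{c_kt^k}{\Pi(t)}\to Q(v):=g(v)^2\sum_{k\ge0}q^{k^2/2}e^{kv},$$
and $Q_N'\to Q'$.

Let $\nu^{[k]}$ denote $\nu_0$ with $N$ replaced by $k$, and put $\nu^{[0]}=0$. From the definition,
$$(\zeta-t)\sum_{k\ge1}\nu^{[k]}(t)\zeta^{k-1}=\zeta\Pi'(\zeta)-\Pi(\zeta)\frac{t\Pi'(t)}{\Pi(t)} .$$
Comparing coefficients of $\zeta^k$ gives
$$\frac{t^k\nu^{[k]}(t)-t^{k+1}\nu^{[k+1]}(t)}{\Pi(t)}=t\frac d{dt}\frac{c_kt^k}{\Pi(t)} .$$
Summing over $k<N$, we obtain $\nu_0(e^v)/c_N=Q_N'(v)/g_N(v)^2$, which tends to $Q'(v)/g(v)^2$.

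**Step 2: domination.** In logarithmic variables, (1) reads
$$\frac{b_i}{N-1}=\frac14\iint\Big|\sinh\frac{v-w}2\Big|\,g_N(v)g_N(w)\,\frac{\nu_i(e^v)}{c_N}\,\frac{dv\,dw}{1+\mu_ie^w}.$$
Since $\Pi(t)\ge c_{N\pm4}t^{N\pm4}$, we have $g_N(v)\le Ce^{-2|v|}$. Since $\mu_jc^{(j)}_{N-1}\le\min(c_N,\mu_jc_{N-1})$,
$$\frac{\nu_i(s)}{c_N}\le\frac1s\sum_{j\le N}\frac1{\mu_j}+\frac{c_{N-1}}{c_N}\Big(\Lambda+\sum_{j>N}\mu_j\Big)\le C\Big(1+\frac1s\Big). \tag{5}$$
Dominated convergence therefore applies.

If $i\ge1$ and $N-i\to\infty$, then $\mu_i\to\infty$ and the limit is zero. If $i-N\to\infty$, then $\mu_i\to0$ and $c_N^{(i)}/c_N\to1$. In that case Step 1 also applies to the spectrum without $\mu_i$, so the limit is the same as for $i=0$, namely
$$I=\frac14\int\frac{Q'(v)}{g(v)}\int\Big|\sinh\frac{v-w}2\Big|\,g(w)\,dw\,dv .$$

**Step 3: evaluation.** Shifting the summation index in (4) gives
$$g(v-kL)=e^{kv/2-k^2L/4}\,g(v),\qquad k\in\mathbb Z. \tag{6}$$
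Thus $g$ has Gaussian decay and $\sum_kg(v-kL)^2=1$, so $\int g^2=L$. Also,
$$Q(v+L)-Q(v-L)=g(v)^2+g(v+L)^2=m(v)g(v)^2,\qquad m(v)=1+e^{-v-L/2}. \tag{7}$$

Let $\Phi(v)=\int\operatorname{sgn}(v-w)g(w)\,dw$ and $\psi=\Phi/g$. Then $\Phi$ is bounded and $\Phi'=2g$. Expanding the hyperbolic sine and using (6) yields
$$\frac1{g(v)}\int\Big|\sinh\frac{v-w}2\Big|\,g(w)\,dw=\frac{\psi(v+L)-\psi(v-L)}2 .$$
By (5), $0\le Q'\le C(1+e^{-v})g^2$, so the following integrals converge absolutely. Shift variables, apply (7), and integrate by parts:
$$8I=-\int\psi\,(mg^2)'=-\int\Phi\,\big(2(mg)'-m'g\big)=4\int mg^2+\int\Phi\,m'g .$$
The first term is $8L$. By (6), $m'(v)g(v)=-e^{L/2}g(v+2L)$. The second term is therefore
$$e^{L/2}\iint\operatorname{sgn}(2L+w-v)\,g(v)g(w)\,dv\,dw .$$
The regions $v-w>2L$ and $w-v>2L$ cancel, and $I=\mathcal C(q)$. ∎

We now turn to the ESN. Define
$$\bar\mu_k=\varphi^{k-1}\prod_{j=1}^{k-1}\Big(1-\frac jn\Big),\qquad N_*=\#\{1\le k\le\min(n,T):\bar\mu_k>\lambda\}. \tag{8}$$
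Let $\mathcal E_k$ be the mean squared error of the best linear predictor of $y$ from $u_1,\dots,u_k$. When $\boldsymbol\Sigma_u=\mathbf I$, it equals $\sigma^2+\sum_{l>k}\theta_l^2$.

**Theorem 3 (Double Descent of Linear ESNs).** *Under Assumptions 1 and 2, let $n,N\to\infty$ with $N_*/N\to\gamma\in[0,\infty]$. The following limits hold in probability over the reservoir.*

1. *If $\gamma>1$ and $N/n\to x$, then $x<1$ and*
$$\frac{\mathcal R}N-\mathcal C\big(\varphi(1-x)\big)\,\mathcal E_N\to0,\qquad \frac{\mathcal V}N\to\sigma^2\,\mathcal C\big(\varphi(1-x)\big).$$
2. *If $\gamma<1$, then $\mathcal V\to\sigma^2\gamma/(1-\gamma)$. Moreover, for each $s\in(0,\gamma)$,*
$$\mathcal B^2\le\frac{\mathcal E_{\lfloor sN\rfloor}-\sigma^2}{1-\gamma}+o_{\mathbb P}(1).$$

The proof needs the ratios of exponentially small eigenvalues of $\boldsymbol\Sigma_z$, which the next two lemmas provide. The first uses the nonsymmetric version of Trotter's reduction [15]. Its bound on $F_k$ is a uniform counterpart, for Gaussian entries, of the control of the reciprocal characteristic polynomial in [16].

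Fix $r\in(\sqrt\varphi,1)$ and $R>1$ with $rR^3<1$, and put $\varepsilon=n^{-1/3}$.

**Lemma 1 (Factorization of the Reservoir).** *For each $\delta>0$ there is $C$ such that the following holds with probability at least $1-\delta$ for large $n$. We have $d=\min(n,T)$. In a suitable orthonormal basis, the nonzero coordinates of $\mathbf z$ are $\mathbf D\mathbf U\mathbf u$, where $\mathbf D=\operatorname{diag}(D_1,\dots,D_d)$ and $\mathbf U\in\mathbb R^{d\times T}$ have these properties.*

*(a) For $k<d$, $0<D_{k+1}/D_k\le r$ and $|D_{k+1}^2/D_k^2-\varphi(1-k/n)|\le\varepsilon$. For $k\le\min(N,d)$, $|\log(D_k^2/\bar\mu_k)|\le C\sqrt N$.*

*(b) $U_{kl}=[\zeta^{l-k}]F_k$, where the $F_k$ are analytic on $|\zeta|\le R$. On this disc, $C^{-1}\le|F_k|\le C$ and $|F_{k+1}-F_k|\le C\varepsilon$.*

*(c) The $d\times d$ matrix $V_{kl}=[\zeta^{l-k}]F_k^{-1}$ satisfies $\|\mathbf V\mathbf U_{[d]}-\mathbf I\|\le C\varepsilon$. The spectrum of $\mathbf G=\mathbf U\boldsymbol\Sigma_u\mathbf U^\top$ and the ratios $\mu_k/D_k^2$ lie in $[C^{-1},C]$.*

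*Proof.* Orthonormalize $\mathbf w_{\rm in},\mathbf W\mathbf w_{\rm in},\dots$. Each new basis vector is orthogonal to the earlier ones and determined by their images. Its own image under $\mathbf W$ is therefore a fresh Gaussian vector. In this basis $\mathbf W$ is an upper Hessenberg matrix $\mathbf H$ with independent entries
$$H_{kj}\sim\mathcal N(0,\varphi/n)\quad(k\le j),\qquad h_k:=H_{k+1,k}\sim\sqrt{\varphi/n}\,\chi_{n-k}.$$

With probability tending to one, $|H_{kj}|\le\varepsilon$ and $|h_k^2-\varphi(1-k/n)|\le\varepsilon$ for all $k\le j$. Condition on this event. The entries remain independent, and the $H_{kj}$ with $k\le j$ remain centered with variance at most $1/n$.

Put $D_k=h_1\cdots h_{k-1}$. The last claim in (a) follows from $\mathbb E|\log(\chi_m^2/m)|\le Cm^{-1/2}$ and Markov's inequality. The other claims in (a) are immediate.

The matrix $A_{kj}=H_{kj}D_j/D_k$ is conjugate to $\mathbf H$ and has ones on its subdiagonal. Thus $\mathbf z=\mathbf D\mathbf U\mathbf u$ with $U_{kl}=(\mathbf A^{l-1}\mathbf e_1)_k$, and rows $k>T$ vanish. Define $\eta_n,\dots,\eta_1$ recursively, and then $F_k$, by
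$$\eta_k(\zeta)=\sum_{j\ge k}A_{kj}\zeta^{j-k+1}\prod_{l=k+1}^j(1-\eta_l(\zeta))^{-1},\qquad F_k=\prod_{l\le k}(1-\eta_l)^{-1}.$$
Then $F_0=1$ and $F_k-F_{k-1}=\sum_{j\ge k}A_{kj}\zeta^{j-k+1}F_j$. This says that $(\mathbf I-\zeta\mathbf A)^{-1}\mathbf e_1$ has entries $\zeta^{k-1}F_k$, which proves the formula for $U_{kl}$.

Work on the disc $|\zeta|\le R^2$. If $|1-\eta_l|^{-1}\le R$ there for all $l>k$, then
$$\sup|\eta_k|\le R^2\sum_{j\ge k}|H_{kj}|\,(rR^3)^{j-k}\le C\varepsilon .$$
For large $n$, downward induction gives this bound for every $k$. It also gives $\mathbb E\sup|\eta_k|^2\le C/n$.

Given the subdiagonal and the rows below $k$, the function $\eta_k$ is centered. Doob's inequality in $L^2$ of the circle $|\zeta|=R^2$ yields
$$\mathbb E\max_k\Big\|\sum_{l\ge k}\eta_l\Big\|_{L^2}^2\le C .$$
Now use Cauchy's formula and $|\log(1-\eta)+\eta|\le|\eta|^2$. They show that $\max_k\sup_{|\zeta|\le R}|\log F_k|$ is bounded in probability. Together with $F_{k+1}-F_k=\eta_{k+1}F_{k+1}$, this proves (b).

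Cauchy's estimates give
$$|U_{k,k+m}|+|V_{k,k+m}|\le CR^{-m}, \tag{9}$$
so $\mathbf U$ and $\mathbf V$ are bounded. We have
$$(\mathbf V\mathbf U_{[d]})_{k,k+m}=\sum_{l=0}^m\big([\zeta^l]F_k^{-1}\big)\big([\zeta^{m-l}]F_{k+l}\big).$$
Replacing $F_{k+l}$ by $F_k$ gives the entries of the identity, with error at most $C\varepsilon m^2R^{-m}$. This proves the first claim in (c) and bounds $\mathbf U_{[d]}^{-1}$. The bounds on $\mathbf G$ follow from Assumption 1. The min–max principle applied to $\mathbf D\mathbf G\mathbf D$ then bounds $\mu_k/D_k^2$. ∎

**Lemma 2 (Local Spectrum and Memory).** *Take any sequence of reservoirs satisfying Lemma 1 with a common constant. Let $k\to\infty$, $d-k\to\infty$ and $k/n\to x<1$. Put $q=\varphi(1-x)$. For each fixed $j\in\mathbb Z$,*
$$\frac{\mu_{k+j}}{\mu_k}\to q^j,\qquad \beta_0^2+\sum_{i>k+j}\beta_i^2-\mathcal E_k\to0 .$$

*Proof.* It suffices to find a further subsequence of any given subsequence on which the claims hold. By Montel's theorem, we may therefore assume that $F_k$ converges inside $|\zeta|<R$.

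Shift indices so that $k$ becomes the origin, and extend matrices by zero to $\ell^2(\mathbb Z)$. By Lemma 1(b) and (9), $\mathbf U$ and $\mathbf U^\top$ converge strongly to shift-invariant operators. So does $\boldsymbol\Sigma_u$, and hence so does $\mathbf G$. Call its limit $\mathbf G_\infty$. Because $\mathbf G$ is uniformly positive, $\mathbf G_{[k+j]}^{-1}$ converges strongly to the inverse of the compression of $\mathbf G_\infty$ to indices at most $j$. The same argument applies to $(\boldsymbol\Sigma_u)_{[k]}^{-1}$.

**Eigenvalues.** Deleting coordinates from a positive semidefinite matrix changes its $p$-th largest eigenvalue by at most the sum of the deleted diagonal entries. Indeed, write the matrix as $\mathbf J\mathbf J^\top$ and apply Weyl's inequality to $\mathbf J^\top\mathbf J$.

Fix $m$ and put $l=k+j$. Deleting the coordinates above $l+m$ from $\mathbf D\mathbf G\mathbf D$ changes $\mu_l$ by at most $Cr^{2m}D_l^2$. Invert the remaining matrix and delete the coordinates below $l-m$. This changes the $(m+1)$-th largest eigenvalue of the inverse by at most $Cr^{2m}D_l^{-2}$. Hence $D_l^2/\mu_l$ is within $Cr^{2m}$ of the middle eigenvalue of
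$$\Big(\frac{D_l^2}{D_{l+a}D_{l+b}}\,\big(\mathbf G_{[l+m]}^{-1}\big)_{l+a,\,l+b}\Big)_{|a|,|b|\le m}.$$
We have $D_{l+a}/D_l\to q^{a/2}$, and $\mathbf G_\infty$ is shift invariant. This matrix therefore has a limit that does not depend on $j$. Letting $m\to\infty$ gives $D_{k+j}^2/\mu_{k+j}-D_k^2/\mu_k\to0$, which proves the first claim.

**Teacher.** Call a sequence of vectors *null* if, after the shift, it converges weakly to zero in $\ell^2(\mathbb Z)$. The teacher is null by Assumption 1. Operators whose transposes converge strongly preserve this property.

Let $\hat y=\boldsymbol\alpha^\top\mathbf U\mathbf u$ be the best linear predictor of $y$ from the first $k$ coordinates of $\mathbf U\mathbf u$. Put $\mathbf p=\mathbb E[(y-\hat y)\mathbf U\mathbf u]$. Then
$$\boldsymbol\alpha=\mathbf G_{[k]}^{-1}(\mathbf U\boldsymbol\Sigma_u\boldsymbol\theta)_{[k]},\qquad \mathbf p=\mathbf U\boldsymbol\Sigma_u\boldsymbol\theta-\mathbf G\boldsymbol\alpha .$$
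Both vectors are null. The first is supported on indices at most $k$, and the second on indices above $k$.

Let $P$ be the $L^2$ projection onto the span of $\xi_1,\dots,\xi_{k+j}$. We have $\hat y=(\mathbf D^{-1}\boldsymbol\alpha)^\top\mathbf z$ and $\mathbb E[(y-\hat y)\mathbf z]=\mathbf D\mathbf p$. With constants depending on $j$, it follows that
$$\|\hat y-P\hat y\|_{L^2}^2\le\mu_{k+j}\|\mathbf D^{-1}\boldsymbol\alpha\|^2\le C\sum_{l\le k}r^{2(k-l)}\alpha_l^2\to0,$$
$$\|P(y-\hat y)\|_{L^2}^2\le\frac{\|\mathbf D\mathbf p\|^2}{\mu_{k+j}}\le C\sum_{l>k}r^{2(l-k)}p_l^2\to0 .$$
Thus $\beta_0^2+\sum_{i>k+j}\beta_i^2=\|y-Py\|_{L^2}^2=\|y-\hat y\|_{L^2}^2+o(1)$.

It remains to compare this with $\mathcal E_k$. By (9), if $\boldsymbol\alpha'$ is null and supported on indices at most $k$, the part of $\mathbf U^\top\boldsymbol\alpha'$ above index $k$ tends to zero in norm. Taking $\boldsymbol\alpha'=\boldsymbol\alpha$ gives $\mathcal E_k\le\|y-\hat y\|_{L^2}^2+o(1)$.

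Conversely, the vector $\mathbf a=(\boldsymbol\Sigma_u)_{[k]}^{-1}(\boldsymbol\Sigma_u\boldsymbol\theta)_{[k]}$ attains $\mathcal E_k$ and is null. By (9), so is $\boldsymbol\alpha'=\mathbf V_{[k]}^\top\mathbf a$. Lemma 1(c) then gives $\|\mathbf U^\top\boldsymbol\alpha'-\mathbf a\|\to0$, which proves the reverse inequality. ∎

*Proof of Theorem 3.* Since $\delta$ in Lemma 1 is arbitrary, it suffices to argue along any sequence of reservoirs satisfying that lemma with a common constant. We use
$$\bar\mu_{k+l}\le\varphi^l\bar\mu_k,\qquad \mu_k=e^{O(\sqrt N)}\bar\mu_k\quad\text{for }k\le\min(N,d). \tag{10}$$

**Case $\gamma>1$.** Here $d\ge N_*$, so $d-N\to\infty$ and $x<1$. By (10),
$$\Lambda/\mu_N\le Ne^{O(\sqrt N)}\varphi^{N_*-N}\to0 .$$
Lemmas 1 and 2 verify the other hypotheses of Theorem 2, with $q=\varphi(1-x)$. This gives the variance.

By Lemma 2, we can choose $J\to\infty$ so slowly that
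$$\sum_{N-J<i\le N+J}\beta_i^2\to0,\qquad \beta_0^2+\sum_{i>N+J}\beta_i^2-\mathcal E_N\to0 .$$
Theorem 2 holds for arbitrary index sequences, so its limits are uniform over the indices outside this window. Inside the window, $b_i\le b_0=O(N)$. Summing $\beta_i^2b_i/N$ proves the claim.

**Case $\gamma<1$.** We use the standard moments of a $k\times k$ Wishart matrix $\mathbf A$ with identity scale and $N>k+3$ degrees of freedom:
$$\mathbb E\operatorname{Tr}\mathbf A^{-1}=\frac k{N-k-1},\qquad \mathbb E\operatorname{Tr}\mathbf A^{-2}=\frac{k(N-1)}{(N-k)(N-k-1)(N-k-3)} .$$
If $\lambda=0$, then $d=N_*$ and the readout is ordinary least squares. Thus $b_0=(N-1)/(N-d-1)\to1/(1-\gamma)$, and $b_i=0$ for $i\ge1$.

If $\lambda>0$, consider the Bayes risk
$$\mathcal M(\ell)=\mathbb E\min_{\mathbf F}\Big[\ell\,(1+\|\mathbf F\|_F^2)+\sum_{j=1}^d\mu_j\|\mathbf e_j-\mathbf F\mathbf x_j\|^2\Big].$$
At $\ell=\Lambda$ the minimizer is the ridge map. By (2), $\mathcal M(\Lambda)=\Lambda b_0+\sum_j\mu_jb_j$. Using the same map at $\ell=2\Lambda$ gives
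$$\mathcal M(2\Lambda)-\mathcal M(\Lambda)\le\Lambda b_0\le\mathcal M(\Lambda),\qquad b_i\le\mathcal M(\Lambda)/\mu_i\quad(i\ge1). \tag{11}$$

Let $\ell\in\{\Lambda,2\Lambda\}$. Choose $s'\in(\gamma,1)$ and put $k'=\min(d,\lfloor s'N\rfloor)$. By (10) and Lemma 1, $\sum_{j>k'}\mu_j=o(\Lambda)$. Least squares on the first $k'$ coordinates gives
$$\mathcal M(\ell)\le\Big(\ell+\sum_{j>k'}\mu_j\Big)\frac{N-1}{N-k'-1}\le\ell\Big(\frac1{1-s'}+o(1)\Big).$$

For $s\in(0,\gamma)$ and $k=\lfloor sN\rfloor$, (10) gives $\mu_k/\Lambda\to\infty$. Lower $\mu_j$ to $\ell$ for $j\le k$, and to zero otherwise. This can only decrease $\mathcal M$, so
$$\frac{\mathcal M(\ell)}\ell\ge1+\mathbb E\operatorname{Tr}(\mathbf A+\mathbf I)^{-1}\ge1+\mathbb E\operatorname{Tr}(\mathbf A^{-1}-\mathbf A^{-2})\to\frac1{1-s}.$$
When $\gamma=0$, use $\mathcal M(\ell)\ge\ell$ instead. Letting $s,s'\to\gamma$ shows that $\mathcal M(\ell)/\ell\to1/(1-\gamma)$.

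By (11), $b_0\to1/(1-\gamma)$ and $\max_{1\le i\le k}b_i\to0$. The first limit gives the variance. For the bias, use $b_i\le b_0$ for $i>k$, and apply Lemma 2 along subsequences on which $k/n$ converges. ∎

## 4. Insights and Comparisons

### 4.1 Do ESNs Exhibit Double Descent?

They do, for every $\varphi\in(0,1)$. Take $\lambda=0$, $T\ge n$, $\sigma>0$ and a fixed square-summable teacher, and let $N/n\to x$. Then $N_*=n$, and Theorem 3 gives
$$\mathcal R\sim\begin{cases}\sigma^2N\,\mathcal C\big(\varphi(1-x)\big),&x<1,\\[2pt] \sigma^2\,x/(x-1),&x>1.\end{cases}$$

To find the shape of the peak, let $q\to0$ in (4). Then $g(Lv)\to\mathbf 1_{|v|<1/2}$ almost everywhere, and $g(v)\le\min(1,e^{L/4-|v|/2})$. By dominated convergence,
$$\mathcal C(q)\sim\frac{\log^2(1/q)}{8\sqrt q}. \tag{12}$$
The limit of $\mathcal R/N$ therefore diverges like $(1-x)^{-1/2}\log^2(1-x)$ as $x\uparrow1$. For very wide reservoirs it comes back down, but only to $\sigma^2\mathcal C(\varphi)>0$.

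A penalty $\lambda\in(0,1)$ moves the threshold to $N_*\le1+\log(1/\lambda)/\log(1/\varphi)$. For example, $\varphi=0.8$ and $\lambda=10^{-6}$ give $N_*\le62$, whatever $n$ and $T$ are. At a fixed penalty and large $N$, the threshold lies far below $N$. This explains why no peak appears at $T\approx N$ in the regime of [3].

### 4.2 How Accurate Is the Random Matrix Formula?

At $\lambda=0$, the deterministic equivalent [3, 5] replaces $b_0$ by $1/(1-\alpha)$, where
$$\alpha=\frac1N\sum_j\frac{\mu_j^2}{(\mu_j+\kappa)^2},\qquad \sum_j\frac{\mu_j}{\mu_j+\kappa}=N .$$
In the setting of Theorem 2 with $\mu_N=q^{-1/2}$, the limiting spectrum is invariant under $\mu\mapsto1/\mu$, which forces $\kappa\to1$. The predicted limit of $b_0/N$ is thus
$$\mathcal C_{\rm RMT}(q)=\Big(2\sum_{j\ge1}\frac{q^{j-1/2}}{(1+q^{j-1/2})^2}\Big)^{-1}.$$
By (12), $\mathcal C/\mathcal C_{\rm RMT}\sim\frac14\log^2(1/q)$ as $q\to0$. The ratio is unbounded as the ESN approaches its peak.

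The gap is already large at moderate $q$. Poisson summation in (4) gives
$$\mathcal C(q)\approx L+\tfrac L4\sqrt{2\pi L/q}\;\operatorname{erf}\sqrt{L/2},$$
with relative error below $4\cdot10^{-4}$ for $q\ge0.1$.

| $q$ | Exact $\mathcal C(q)$ | $\mathcal C_{\rm RMT}(q)$ |
|---|---|---|
| 0.9 | 0.111 | 0.105 |
| 0.5 | 0.997 | 0.693 |
| 0.1 | 8.33 | 2.32 |

### 4.3 How Much Regularization Does an ESN Need?

For $\boldsymbol\Sigma_u=\mathbf I$ and $T\ge N+2$, minimum-norm regression on raw inputs has risk
$$\|\boldsymbol\theta\|^2\Big(1-\frac NT\Big)+\sigma^2\frac{T-1}{T-N-1},$$
see [8]. This stays bounded when $T/N$ has a limit above one. If $n\ge T$ and $\sigma>0$, the unregularized ESN has risk of order $N$ on the same data, even for a teacher that uses only the last input. The small-sample advantage reported in [3] therefore requires explicit regularization.

An exponentially small penalty is enough to control the variance. If $\lambda\ge\varphi^{aN}$ with $a<1$, then $N_*\le aN+1$, and Theorem 3 bounds the limiting variance by $\sigma^2a/(1-a)$.

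## 5. Concluding remarks

Theorem 1 gives the expected risk of Gaussian ridge regression as an exact identity. Applied to one realized reservoir, it shows that fading memory moves the interpolation threshold, and that the risk below the threshold has a sharp constant which deterministic equivalents miss.

The identity also holds in the critical window $N_*/N\to1$, but we have not computed its limit there. Non-Gaussian inputs, non-Gaussian reservoirs and nonlinear ESNs are outside the present proofs.
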